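\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\Hau{\mathscr H}
\def\Leb{\mathscr L}
\def\eps{\varepsilon}
\def\spt{\operatorname{spt}}
\def\step#1#2{\par\smallskip\noindent{\underline{\it Step~#1.}}\emph{ #2}\par\nopagebreak\noindent\ignorespaces}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Sharp continuity and regularity of the relativistic total cost]{Sharp continuity and regularity of the total cost in the mass transport problem with relativistic cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

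\begin{abstract}
We give a necessary and sufficient condition for the continuity in time of the total cost in the relativistic transport problem, valid for singular marginals and for unbounded supports. The condition holds whenever one marginal vanishes on Lipschitz hypersurfaces. We also bound the size of the set of points which move in directions of infinite slope: for the relativistic heat cost in $\R^d$ it is negligible for the Hausdorff measure of dimension $d-1/2$, and this dimension is optimal. For compactly supported marginals we obtain sharp moduli of continuity at supercritical times. In particular, the total cost is locally Lipschitz if one marginal has a bounded density, and locally semiconvex if this density is Lipschitz. These results strengthen both claims of a theorem of Louet, Pratelli and Zeisler.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies how the value of a mass transport problem with a speed limit depends on the available time. Given two probability measures $\mu\neq\nu$ on $\R^d$, we write $\Pi(\mu,\nu)$ for the set of \emph{transport plans}, that is, of the measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. The transport problem asks to minimize over $\Pi(\mu,\nu)$ the integral of a given cost function; a general reference is~\cite{vil}.

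The model for the costs considered here is Brenier's \emph{relativistic heat cost}~\cite{Br,McCaPu}, which corresponds to
\begin{equation}\label{brencost}
h(v)=\begin{cases}1-\sqrt{1-|v|^2}&|v|\leq 1\,,\\ +\infty&|v|>1\,.\end{cases}
\end{equation}
More generally, following Bertrand and Puel~\cite{bp}, one takes a convex function $h$ which is finite exactly on a convex body $K$ of admissible velocities (see Definition~\ref{defrel}), and for a time $t>0$ one sets
\begin{align*}
c_t(x,y)=h\Big(\frac{y-x}t\Big)\,, && \C_t(\gamma)=\iint c_t\,d\gamma\,, && \C(t)=\min_{\gamma\in\Pi(\mu,\nu)}\C_t(\gamma)\,.
\end{align*}
The function $\C$ is the \emph{total cost}, and $T=\inf\{t>0:\C(t)<+\infty\}$ is the \emph{critical time}. We always assume $T<+\infty$, which is automatic for compactly supported measures. Then $\C$ is bounded, non-increasing and right-continuous on $[T,+\infty)$.

Left continuity is more delicate, because a plan which uses velocities in $\partial K$ has infinite cost at every earlier time. It is therefore linked to a second question, namely, which boundary velocities an optimal plan can use. To discuss it, for $v\in K$ and $0\leq\eta\leq 1$ we put
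\begin{align*}
\Delta_v(\eta)=h(v)-h\big((1-\eta)v\big)\,, && \sigma(v)=\lim_{\eta\searrow 0}\frac{\Delta_v(\eta)}\eta\,, && \Theta_1=\{v\in K:\sigma(v)=+\infty\}\,.
\end{align*}
Thus $\sigma$ is the radial slope of $h$, and $\Theta_1\subseteq\partial K$. Bertrand, Pratelli and Puel~\cite{bpp} studied both questions when $\Theta_1=\partial K$. Their results were extended by Louet, Pratelli and Zeisler as follows, where $\Leb$ is the Lebesgue measure.

\begin{theorem}[{\cite[Theorem~A]{lpz}}]\label{thlpz}
Assume that $\mu$ and $\nu$ are compactly supported, that $\mu\ll\Leb$, and that $h$ is strictly convex on $K$. Then,
\begin{itemize}
\item[(i)] $\C$ is continuous on $[T,+\infty)$.
\item[(ii)] If $t>T$, the optimal plan at time $t$ gives no mass to $\{(x,y):(y-x)/t\in\Theta_1\}$.
\end{itemize}
\end{theorem}

Counterparts of~(ii) on spacetimes were later proved by Kell and Suhr~\cite[Theorem~2.12]{ks} and by Metsch~\cite[Theorem~1.3]{met}. They assume the existence of a dual solution, and absolute continuity with respect to the volume measure of the spacetime or, in~\cite{ks}, of a spacelike hypersurface. We are not aware of any later improvement of~(i).

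Both claims of Theorem~\ref{thlpz} can fail for singular measures~\cite{bpp}. This leaves two problems: to find the actual obstruction, and to decide whether the total cost is better than continuous. We solve the first one with the following notion. A \emph{$t$-barrier} is a product $A\times B$ of closed subsets of $\R^d$ such that
\[
y-x\notin t\operatorname{int}K\qquad\text{for all }x\in A\,,\ y\in B\,.
\]
For the cost~\eqref{brencost}, this means that $A$ and $B$ are at distance at least $t$. We also grade the directions of infinite slope, by setting
\[
\Theta_\beta=\Big\{v\in K:\ \inf_{0<\eta\leq1}\eta^{-\beta}\Delta_v(\eta)>0\Big\}\subseteq\Theta_1\qquad\text{for }0<\beta<1\,,
\]
and we write $\Hau^\alpha$ for the $\alpha$-dimensional Hausdorff measure.

\begin{main}\label{A}
Let $c_t$ be a relativistic cost function, and let $\mu\neq\nu$ be any two probability measures on $\R^d$ with $T<+\infty$. Then,
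\begin{itemize}
\item[(i)] For every $t>T$,
\begin{equation}\label{leftlimit}
\lim_{s\nearrow t}\C(s)=\min\big\{\C_t(\gamma):\ \gamma\in\Pi(\mu,\nu)\text{ vanishes on all $t$-barriers}\big\}\,.
\end{equation}
Hence $\C$ is continuous at $t$ if and only if some optimal plan at time $t$ vanishes on all $t$-barriers. In particular, $\C$ is continuous on $[T,+\infty)$ if one of $\mu$, $\nu$ vanishes on Lipschitz hypersurfaces.
\item[(ii)] Let $t>T$ and $0<\beta\leq1$, and let $\gamma$ be any optimal plan at time $t$. Each marginal of the restriction of $\gamma$ to $\{(x,y):(y-x)/t\in\Theta_\beta\}$ is concentrated on an $\Hau^{d-1+\beta}$-negligible set.
\end{itemize}
\end{main}

Taking $\beta=1$, one recovers Theorem~\ref{thlpz} without compactness of the supports or strict convexity. For the cost~\eqref{brencost} the set $\Theta_{1/2}$ is the whole unit sphere, so no mass travels at the speed of light as soon as $\mu\ll\Hau^{d-1/2}$.

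Our second result is quantitative. For $0<\eps\leq1$, call \emph{$\eps$-cubes} the sets $\eps(k+[0,1)^d)$ with $k\in\mathbb Z^d$, and define
\[
\omega_\mu(\eps)=\sup\big\{\mu(E):\ E\text{ is a union of $\lceil\eps^{1-d}\rceil$ $\eps$-cubes}\big\}\,.
\]
Such a union has volume at most $2\eps$, so $\omega_\mu(\eps)\to0$ as $\eps\to0$ whenever $\mu\ll\Leb$.

\begin{main}\label{B}
Let $c_t$ be a relativistic cost function, let $\mu\neq\nu$ be compactly supported probability measures on $\R^d$, and let $t_0>T$. There is a constant $C$, depending only on $h$, $T$, $t_0$ and the diameter of $\spt\mu$, such that the following holds.
\begin{itemize}
\item[(i)] For $t_0\leq s<t\leq s+1$,
\begin{equation}\label{modulus}
0\leq\C(s)-\C(t)\leq C\,\omega_\mu(t-s)\,.
\end{equation}
In particular, on $[t_0,+\infty)$ the total cost is H\"older continuous with exponent $1-1/p$ if $\mu$ has a density in $L^p$, $1<p<\infty$, and with exponent $\beta\in(0,1]$ if $\sup_{x,\varrho}\varrho^{1-d-\beta}\mu(B(x,\varrho))<+\infty$.
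\item[(ii)] If $\mu$ has a density $\rho\in L^\infty$, then $\C$ is Lipschitz on $[t_0,+\infty)$, and every optimal plan $\gamma$ at a time $t\geq t_0$ satisfies
\begin{equation}\label{slope}
\iint\sigma\Big(\frac{y-x}t\Big)\,d\gamma(x,y)\leq C\,t\,\|\rho\|_{L^\infty}\,.
\end{equation}
\item[(iii)] If $\mu$ has a density which is Lipschitz on $\R^d$, then $\C$ is locally semiconvex on $(T,+\infty)$. In particular, it is differentiable there outside a countable set, and twice differentiable almost everywhere.
\end{itemize}
\end{main}

No regularity of $\nu$, lower bound on $\rho$, or connectedness of the supports is required. For the cost~\eqref{brencost} one has $\sigma(v)=|v|^2/\sqrt{1-|v|^2}$, so~\eqref{slope} says that the Lorentz factor is integrable along the optimal plan.

Both theorems are sharp for the cost~\eqref{brencost} in every dimension $d\geq2$. The dimension $d-1/2$ cannot be lowered, and the H\"older exponents cannot be raised. The Lipschitz estimate fails at the critical time and for unbounded supports. Finally, $\C$ can have a corner at a supercritical time even if $\rho\in C^\infty_c(\R^d)$.

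As in~\cite{bpp,lpz}, our starting point is to compare a given plan with one which is admissible at an earlier time. In place of the Chain Lemma of~\cite{bpp} we use a decomposition of the two discretized plans into cycles. Related connectivity arguments appear in~\cite{ks,asw}, and the gluing of plans by products of small pieces is used for instance in~\cite{jr}. Theorem~\ref{A}(i) then follows from Strassen's theorem, which replaces the explicit sliding of mass in~\cite{lpz}. For Theorem~\ref{A}(ii) we add up the gains along aligned points, as in~\cite{ks}, and we combine this with a projection theorem. For Theorem~\ref{B} we first truncate the cost, a device used for Coulomb-type costs in~\cite{bcd}, and then estimate the Hopf--Lax operator on bounded functions. The semiconvexity comes from a weighted form of Kneser's inequality for parallel sets~\cite{kne,sta}; it concerns the time variable, unlike the semiconvexity of the potentials proved in~\cite{met}.

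Section~\ref{secprel} contains the definitions and the common tools. The two parts of Theorem~\ref{A} are proved in Sections~\ref{seccont} and~\ref{secdir}, and Theorem~\ref{B} in Section~\ref{secreg}. The examples are in Section~\ref{secex}.

\section{Notation and preliminary results}\label{secprel}

We write $B(x,\varrho)$ for closed balls, and $\pi_1\xi$, $\pi_2\xi$ for the marginals of a measure $\xi$ on $\R^d\times\R^d$. A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function $\R^{d-1}\to\R$ in some orthonormal coordinates (a point, if $d=1$). The letters $C$ and $c$ denote positive constants which may change from line to line.

\begin{definition}\label{defrel}
Let $K\subseteq\R^d$ be compact and convex, with $B(0,r)\subseteq K\subseteq B(0,R)$ for some $r,R>0$. Let $h:\R^d\to[0,+\infty]$ be convex, finite and continuous on $K$, and infinite elsewhere, with $h(0)=0$. We call $c_t(x,y)=h((y-x)/t)$ a \emph{relativistic cost function}, and we set $\|h\|=\max_Kh$.
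\end{definition}

This is the class of~\cite{lpz} without the requirement of strict convexity; the continuity of $h$ on $K$ is also used there, see the proof of~\cite[Lemma~2.3]{lpz}. The function $\Delta_v$ is non-negative, non-decreasing and concave, so $\Delta_v(\eta)/\eta$ increases to $\sigma(v)$ as $\eta\searrow0$. Both $c_t$ and $tc_t$ are non-increasing in $t$. The travel time
\[
\ell(x,y)=\min\{t\geq0:\ y-x\in tK\}
\]
is $1/r$-Lipschitz in each variable, and a product of closed sets is a $t$-barrier exactly when $\ell\geq t$ on it. We call $\Pi_t$ the set of plans in $\Pi(\mu,\nu)$ concentrated on $\{\ell\leq t\}$. For $t>0$, these are the plans of finite cost at time $t$. The first lemma is known for compactly supported measures~\cite{bp}.

\begin{lemma}\label{basic}
If $t_n\to t>0$ and $\gamma_n\in\Pi_{t_n}$ converge weakly to $\gamma$, then $\gamma\in\Pi_t$ and $\C_{t_n}(\gamma_n)\to\C_t(\gamma)$. Moreover $T>0$, $\Pi_T\neq\emptyset$, and on $[T,+\infty)$ the function $\C$ is non-increasing, right-continuous and bounded by $\|h\|$.
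\end{lemma}
\begin{proof}
The continuity of $\ell$ gives $\gamma\in\Pi_t$. Extend $h|_K$ to $\bar h\in C_c(\R^d)$. Then $\bar h(\cdot/t_n)\to\bar h(\cdot/t)$ uniformly, and the costs converge. The sets $\Pi_t$, $t>T$, are non-empty, nested and weakly compact, so their intersection $\Pi_T$ is non-empty, and $T>0$ because $\mu\neq\nu$. Monotonicity and boundedness are clear. Applying the first claim to a convergent sequence of optimal plans at times $t_n\searrow t$, we get $\lim\C(t_n)\geq\C(t)$, hence right continuity.
\end{proof}

We will use three classical facts. In the first two, $b:\R^d\times\R^d\to[0,+\infty]$ is lower semicontinuous.
\begin{itemize}
\item \emph{Duality}~\cite[Theorem~1.3]{vil}. The minimum of $\iint b\,d\gamma$ over $\Pi(\mu,\nu)$ is attained, and it equals the supremum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over the bounded continuous functions with $\varphi(x)+\psi(y)\leq b(x,y)$.
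\item \emph{Cyclical monotonicity}~\cite[Theorem~1.a]{bgms}. A minimizer of finite cost is concentrated on a Borel set $\Gamma\subseteq\{b<+\infty\}$ such that $\sum_{k=1}^nb(x_k,y_k)\leq\sum_{k=1}^nb(x_{k+1},y_k)$ for all $n$ and all $(x_k,y_k)\in\Gamma$, where $x_{n+1}=x_1$.
\item \emph{Strassen's theorem}~\cite[Theorem~1.27]{vil}. If $\alpha$ and $\alpha'$ are measures of the same finite mass $m$ on compact metric spaces $X$ and $Y$, and $O\subseteq X\times Y$ is open, then
\[
\min_{\xi\in\Pi(\alpha,\alpha')}\xi(O)=\sup\big\{\alpha(A)+\alpha'(B)-m:\ A,\,B\text{ compact},\ A\times B\subseteq O\big\}\,.
\]
\end{itemize}

The next lemma describes the effect of moving a starting point approximately towards its target.

\begin{lemma}\label{geo}
Let $y=x+tv$ with $t>0$ and $v\in K$, and let $x'=x+\tau w+e$, where
\begin{align*}
|w-v|\leq \frac r4\,, && 0<\tau\leq t\,, && |e|\leq\frac{r\tau}4\,.
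\end{align*}
Then $\ell(x',y)\leq t-\tau/2$, and
\begin{gather}
s\,c_s(x',y)\leq t\,c_t(x,y)+\frac\tau2\,\|h\|\qquad\text{for every }s\geq t-\frac\tau2\,,\label{geo1}\\
c_t(x',y)\leq c_t(x,y)-\Delta_v\Big(\frac\tau{2t}\Big)+\frac\tau{2t}\,\|h\|\,.\label{geo2}
\end{gather}
\end{lemma}
\begin{proof}
We have $y-x'=(t-\tau)v+\frac\tau2u$ with $u=2(v-w)-2e/\tau$, and $u\in K$ since $|u|\leq r$. For $s\geq t-\tau/2$, the vector $(y-x')/s$ is thus a convex combination of $v$, $u$ and $0$, in which $v$ and $u$ have weights $(t-\tau)/s$ and $\tau/(2s)$. This gives the bound on $\ell$ and~\eqref{geo1}. With $\eta=\tau/(2t)$ we can also write
\[
\frac{y-x'}t=\frac{1-2\eta}{1-\eta}\,(1-\eta)v+\eta u\,.
\]
Since $(1-2\eta)/(1-\eta)\leq1-\eta$, this is a convex combination of $(1-\eta)v$, $u$ and $0$. Hence $c_t(x',y)\leq h((1-\eta)v)+\eta\|h\|$, which is~\eqref{geo2}.
\end{proof}

We fix once and for all a finite set $\mathcal W\subseteq K\setminus\{0\}$ such that every $v\in K$ is within distance $r/4$ of some $w\in\mathcal W$.

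We now turn to the cycles. Let $G$ and $G'$ be non-negative matrices indexed by $\N\times\N$. A \emph{cycle of length $m\geq1$} consists of distinct rows $i_1,\dots,i_m$ and distinct columns $j_1,\dots,j_m$ such that $G_{i_kj_k}>0$ and $G'_{i_{k+1}j_k}>0$ for all $k$, where $i_{m+1}=i_1$. We write $G(I\times J)$ for the sum of the entries of $G$ in $I\times J$, and $\|G\|=G(\N\times\N)$.

\begin{lemma}\label{cycles}
Assume that $\|G\|<+\infty$, and that $G$ and $G'$ have the same row sums and the same column sums.
\begin{itemize}
\item[(a)] If $G_{ij}>0$, there is a cycle with $(i_1,j_1)=(i,j)$.
\item[(b)] For every $\eps>0$ there are finitely supported matrices $0\leq F\leq G$ and $0\leq F'\leq G'$, having the same row and column sums as each other, such that $\|G-F\|<\eps$ and $F_{ij}<G_{ij}$ whenever $G_{ij}>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw an arrow from row $a$ to column $b$ if $G_{ab}>0$, and from column $b$ to row $a$ if $G'_{ab}>0$. Let $I$ and $J$ be the sets of rows and columns which can be reached from column $j$, with $j\in J$. No arrow leaves $I\cup J$, so
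\[
G(\N\times J)=G'(\N\times J)\leq G'(I\times\N)=G(I\times\N)=G(I\times J)\,.
\]
As $G_{ij}>0$, this forces $i\in I$. A shortest path from column $j$ to row $i$ gives the cycle in~(a).

For~(b), list the countably many cycles and treat them in turn. For each one, subtract a common amount from the entries $(i_k,j_k)$ of the first matrix and $(i_{k+1},j_k)$ of the second, choosing the largest amount which keeps them non-negative. The two matrices decrease to limits which have the same row and column sums and admit no cycle. By~(a), the limits vanish. It is then enough to stop after a large finite number of steps, and to let $F$ and $F'$ be the subtracted matrices, multiplied by a number slightly less than $1$.
\end{proof}

We will apply Lemma~\ref{cycles} in the following way. Given $t_0>T$, take a partition $\{Q_i\}_{i\in\N}$ of $\R^d$ into a grid of half-open cubes of diameter $\delta\leq r(t_0-T)/2$; we call it a \emph{$t_0$-grid}. Fix $\gamma'\in\Pi_T$, and for $\gamma\in\Pi(\mu,\nu)$ set
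\begin{align}\label{matrices}
G_{ij}=\gamma(Q_i\times Q_j)\,, && G'_{ij}=\gamma'(Q_i\times Q_j)\,.
\end{align}
Both matrices have row sums $\mu(Q_i)$ and column sums $\nu(Q_j)$. By the choice of $\delta$,
\begin{equation}\label{slack}
G'_{ij}>0\qquad\Longrightarrow\qquad\ell\leq t_0\ \text{ on }Q_i\times Q_j\,.
\end{equation}

\begin{lemma}\label{chain}
Fix a $t_0$-grid, and let $N\leq+\infty$ be the number of its cubes of positive $\mu$-measure. Let $b\geq0$ be lower semicontinuous, with $b\leq H<+\infty$ on $\{\ell\leq t_0\}$, and let $\gamma$ be optimal for the cost $b$. Then $\gamma$ is concentrated on a Borel set $\Gamma\subseteq\{b<+\infty\}$ with the following property. For all $i,j$ there is an integer $m\leq N$ such that
\begin{equation}\label{chainineq}
\sum_{k=1}^nb(x_k,y_k)\leq\sum_{k=1}^{n-1}b(x_{k+1},y_k)+mH
\end{equation}
for every $n\geq1$ and all points $(x_1,y_1),\dots,(x_n,y_n)\in\Gamma\cap(Q_i\times Q_j)$.
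\end{lemma}
\begin{proof}
The cost of $\gamma$ is finite, because that of $\gamma'$ is. Let $\Gamma$ be the set given by cyclical monotonicity, deprived of the products $Q_i\times Q_j$ with $G_{ij}=0$. If $G_{ij}>0$, take a cycle with $(i_1,j_1)=(i,j)$. Its length $m$ is at most $N$. Choose a point of $\Gamma\cap(Q_{i_k}\times Q_{j_k})$ for each $2\leq k\leq m$, append these points in order to the given ones, and apply cyclical monotonicity to the resulting list. The last $m$ pairs on the right side lie in $Q_{i_{k+1}}\times Q_{j_k}$, $1\leq k\leq m$, so each costs at most $H$ by~\eqref{slack}. The additional terms on the left side are non-negative.
\end{proof}

\section{A characterization of the continuity of the total cost}\label{seccont}

In this section we prove the first part of Theorem~\ref{A}.

\begin{proof}[Proof of Theorem~\ref{A}, part~(i)]
Fix $t>T$, and write $\C(t^-)$ for the left limit of $\C$ at $t$. The first three steps prove~\eqref{leftlimit}. Since $\C$ is right-continuous, the characterization of continuity follows from it.

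\step{I}{A plan of cost $\C(t^-)$ which vanishes on the barriers.}
Let $\gamma_n$ be optimal at times $s_n\nearrow t$, with $T<s_n<t$. Along a subsequence they converge weakly to some $\gamma$, and $\C_t(\gamma)=\C(t^-)$ by Lemma~\ref{basic}. Let $A\times B$ be a $t$-barrier, so that $\gamma_n(A\times B)=0$ for all $n$. For continuous $f,g:\R^d\to[0,1]$ and every $\xi\in\Pi(\mu,\nu)$ we have
\[
\Big|\xi(A\times B)-\iint f(x)g(y)\,d\xi\Big|\leq\|f-\chi_A\|_{L^1(\mu)}+\|g-\chi_B\|_{L^1(\nu)}\,.
\]
The right side does not depend on $\xi$ and can be made arbitrarily small. Therefore $\gamma(A\times B)=\lim\gamma_n(A\times B)=0$.

\step{II}{Almost all the mass of a small piece can be moved in a shorter time.}
Let now $\gamma\in\Pi_t$ be any plan which vanishes on all $t$-barriers. We have to show that $\C(t^-)\leq\C_t(\gamma)$. Fix $t_0\in(T,t)$ and a $t_0$-grid of diameter $\delta$, and define $G$ and $G'$ by~\eqref{matrices}. For $G_{ij}>0$, let $\gamma_{ij}$ be the restriction of $\gamma$ to $Q_i\times Q_j$, and let $\mu_{ij}$ and $\nu_{ij}$ be its marginals. We claim that
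\begin{equation}\label{local}
\lim_{s\nearrow t}\ \min\big\{\xi(\{\ell>s\}):\ \xi\in\Pi(\mu_{ij},\nu_{ij})\big\}=0\,.
\end{equation}
Otherwise, Strassen's theorem gives $\eta>0$, times $s_n\nearrow t$ and compact sets $A_n\subseteq\overline{Q_i}$, $B_n\subseteq\overline{Q_j}$ such that $\ell>s_n$ on $A_n\times B_n$ and
\[
\gamma_{ij}(A_n\times B_n)\geq\mu_{ij}(A_n)+\nu_{ij}(B_n)-G_{ij}\geq\eta\,.
\]
Along a subsequence, $A_n$ and $B_n$ converge in the Hausdorff distance to compact sets $A$ and $B$, and $\ell\geq t$ on $A\times B$. Every neighborhood of $A\times B$ contains $A_n\times B_n$ for large $n$. Hence the $t$-barrier $A\times B$ has $\gamma$-measure at least $\eta$, a contradiction.

\step{III}{Construction of a competitor, and its cost.}
Fix $\eps>0$, and let $F$ and $F'$ be given by Lemma~\ref{cycles}(b). There are finitely many pairs $(i,j)$ with $F_{ij}>0$, and for each of them $F_{ij}<G_{ij}$. By~\eqref{local} there are a single time $s\in(t_0,t)$ and, for each such pair, a positive measure $\xi_{ij}$ concentrated on $\{\ell\leq s\}$, of mass $F_{ij}$, with $\pi_1\xi_{ij}\leq\mu_{ij}$ and $\pi_2\xi_{ij}\leq\nu_{ij}$.

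Let $\xi^1=\sum\xi_{ij}$. The remaining measures $\tilde\mu=\mu-\pi_1\xi^1$ and $\tilde\nu=\nu-\pi_2\xi^1$ are positive, and
\begin{align}\label{remain}
\tilde\mu(Q_i)=\sum_j(G'_{ij}-F'_{ij})\,, && \tilde\nu(Q_j)=\sum_i(G'_{ij}-F'_{ij})\,,
\end{align}
because $G-F$ and $G'-F'$ have the same row and column sums. Summing over the pairs with $G'_{ij}>F'_{ij}$, we define
\[
\xi^2=\sum_{i,j}(G'_{ij}-F'_{ij})\,\frac{\tilde\mu|_{Q_i}}{\tilde\mu(Q_i)}\otimes\frac{\tilde\nu|_{Q_j}}{\tilde\nu(Q_j)}\,.
\]
By~\eqref{remain} the marginals of $\xi^2$ are $\tilde\mu$ and $\tilde\nu$, and its mass is less than $\eps$. By~\eqref{slack} it is concentrated on $\{\ell\leq t_0\}$. Thus $\xi=\xi^1+\xi^2$ belongs to $\Pi_s$.

Let $\phi$ be a modulus of continuity of $h$ on $K$. Both $\xi_{ij}$ and $\gamma_{ij}$ are concentrated on $(Q_i\times Q_j)\cap\{\ell\leq t\}$, where $c_t$ is non-negative and oscillates by at most $\phi(2\delta/t)$. Hence $\C_t(\xi_{ij})\leq\C_t(\gamma_{ij})+G_{ij}\phi(2\delta/t)$. Applying Lemma~\ref{basic} to the constant sequence $\xi$, we obtain
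\[
\C(t^-)\leq\lim_{s'\nearrow t}\C_{s'}(\xi)=\C_t(\xi)\leq\C_t(\gamma)+\phi\Big(\frac{2\delta}t\Big)+\eps\|h\|\,.
\]
Since $\eps$ and $\delta$ are arbitrarily small, \eqref{leftlimit} is proved.

\step{IV}{Barriers and Lipschitz hypersurfaces.}
Assume that $\mu$ vanishes on Lipschitz hypersurfaces; the case of $\nu$ follows by exchanging the marginals and replacing $h(v)$ with $h(-v)$. It suffices to show that every $\gamma\in\Pi_t$ vanishes on every $t$-barrier $A\times B$.

For $w\in\mathcal W$, let $S_w$ be the closed set of the points $x\in A$ for which there is $y\in B$ with $(y-x)/t\in K\cap B(w,r/4)$. Then $\gamma(A\times B)\leq\sum_w\mu(S_w)$. Take $x,x'\in S_w$ with $|x-x'|\leq t|w|$. After possibly exchanging them, $x'-x=\tau w+e$ with $e\perp w$ and $0\leq\tau\leq t$. If $|e|<r\tau/4$, then Lemma~\ref{geo} gives $\ell(x',y)<t$ for the point $y\in B$ associated with $x$, which is impossible. So $\tau\leq4|e|/r$. Consequently, every subset of $S_w$ of diameter at most $t|w|$ lies in the graph of a Lipschitz function over $w^\perp$, and $\mu(S_w)=0$.
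\end{proof}

The sets $S_w$ of the last step are contained in
\begin{equation}\label{level}
\Big\{x\in\R^d:\ \min_{y\in B}\ell(x,y)=t\Big\}\,.
\end{equation}
For the continuity at $t$ it is therefore enough that $\mu$ vanish on the sets~\eqref{level}, with $B$ closed. Example~\ref{exjump} gives a converse.

\section{Directions with infinite slope are used only by a small set of points}\label{secdir}

To prove the second part of Theorem~\ref{A}, we show that the points which use directions of $\Theta_\beta$ are sparse on many lines. The following lemma turns this into a bound in $\R^d$.

\begin{lemma}\label{slices}
Let $0<\beta\leq1$, let $E\subseteq\R^d$ be compact, and let $\Sigma\subseteq\mathbb S^{d-1}$ be open and non-empty. For a line $L$, let $n_\eps(L)$ be the largest number of points of $E\cap L$ with mutual distances at least $\eps$. Assume that, on the lines with direction in $\Sigma$, the quantity $\eps^\beta n_\eps(L)$ is uniformly bounded for small $\eps$, and tends to $0$ as $\eps\to0$ for each $L$. Then $\Hau^{d-1+\beta}(E)=0$.
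\end{lemma}
\begin{proof}
The set $E\cap L$ is covered by $n_\eps(L)$ balls of radius $\eps$, which settles the case $d=1$. Let $d\geq2$, and assume that the claim is false. By Frostman's lemma~\cite[Theorem~8.8]{mat}, there is a probability measure $\alpha$ on $E$ with $\alpha(B(x,\varrho))\leq C\varrho^{d-1+\beta}$ for all $x$ and $\varrho$. If $Q$ is the closure of an $\eps$-cube, summing over dyadic annuli gives
\[
I_Q:=\int_Q\int_Q|x-x'|^{1-d}\,d\alpha(x)\,d\alpha(x')\leq C\eps^\beta\alpha(Q)\,.
\]
We use the projection theorem for measures of finite energy~\cite[Theorem~9.7]{mat}: for almost every $e\in\mathbb S^{d-1}$ the orthogonal projection of $\alpha|_Q$ on $e^\perp$ has a density $f_e$, and $\int\|f_e\|_{L^2}^2\,de\leq CI_Q$ with $C$ depending only on $d$. Let $a_Q(e)$ be the $\Hau^{d-1}$-measure of the projection of $E\cap Q$ on $e^\perp$. Then $\alpha(Q)\leq a_Q(e)^{1/2}\|f_e\|_{L^2}$. Integrating over $\Sigma$ and using the Cauchy--Schwarz inequality, we get $\alpha(Q)^2\leq CI_Q\int_\Sigma a_Q(e)\,de$, that is,
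\[
\alpha(Q)\leq C\eps^\beta\int_\Sigma a_Q(e)\,de\,.
\]
Summing over the cubes,
\[
1\leq C\int_\Sigma\int_{e^\perp}\eps^\beta\,\#\big\{Q:\ Q\cap E\cap(z+\R e)\neq\emptyset\big\}\,dz\,de\,.
\]
The integrand is at most $C\eps^\beta n_\eps(z+\R e)$, and it vanishes for $z$ outside a fixed ball. By dominated convergence the right side tends to $0$ with $\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{A}, part~(ii)]
By symmetry it suffices to treat the first marginal. Fix $t_0\in(T,t)$ and a $t_0$-grid, and let $\Gamma$ be given by Lemma~\ref{chain} with $b=c_t$ and $H=\|h\|$. We call $(y-x)/t$ the velocity of the pair $(x,y)$.

\step{I}{Reduction to a compact set.}
By inner regularity, the restriction of $\gamma$ to the pairs with velocity in $\Theta_\beta$ is concentrated on countably many compact sets $\Gamma_0\subseteq\Gamma$ of such pairs, each contained in a product $Q_i\times Q_j$ and of diameter at most $rt/16$. Let $\Delta(\eta)$ be the minimum of $\Delta_v(\eta)$ over the velocities $v$ of the pairs in $\Gamma_0$. The function $\Delta$ is non-decreasing, and we may assume that
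\begin{align}\label{gain}
\Delta(\eta)\geq c\,\eta^\beta\quad\text{if }\beta<1\,, && \lim_{\eta\searrow0}\frac{\Delta(\eta)}\eta=+\infty\quad\text{if }\beta=1\,.
\end{align}
Indeed, for $\beta<1$ the set $\Theta_\beta$ is the union of the closed sets $\{v:\Delta_v(\eta)\geq\eta^\beta/k\text{ for all }\eta\}$, $k\geq1$. For $\beta=1$ the continuous functions $v\mapsto\Delta_v(\eta)/\eta$ increase to $+\infty$ on a compact set, hence uniformly. Let $E$ be the projection of $\Gamma_0$ on the first factor. We have to prove that $\Hau^{d-1+\beta}(E)=0$.

\step{II}{An estimate along lines.}
Let $v_0$ be the velocity of a pair in $\Gamma_0$. Since $v_0\in\partial K$ we have $r\leq|v_0|\leq R$, and all the velocities in $\Gamma_0$ are within $r/8$ of $v_0$. Set $\Sigma=\{w/|w|:|w-v_0|<r/8\}$. Take such a vector $w$ and points $x_1,\dots,x_n\in E$ with $x_{k+1}-x_k=\tau_kw$ and $\tau_k>0$. Then $\sum\tau_k\leq t$. Choose $y_k$ with $(x_k,y_k)\in\Gamma_0$. By~\eqref{geo2},
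\[
\Delta\Big(\frac{\tau_k}{2t}\Big)\leq c_t(x_k,y_k)-c_t(x_{k+1},y_k)+\frac{\tau_k}{2t}\,\|h\|\,.
\]
Adding these inequalities and using~\eqref{chainineq} and $|w|\leq2R$, we find
\begin{equation}\label{line}
\sum_{k=1}^{n-1}\Delta\Big(\frac{|x_{k+1}-x_k|}{4Rt}\Big)\leq(m+1)\|h\|\,,
\end{equation}
where $m$ depends only on $i$ and $j$.

\step{III}{Conclusion.}
We check the assumption of Lemma~\ref{slices}. Let $L$ have direction in $\Sigma$. By~\eqref{line}, for small $\eps$ we have
\[
\big(n_\eps(L)-1\big)\,\Delta\Big(\frac\eps{4Rt}\Big)\leq(m+1)\|h\|\,.
\]
If $\beta=1$, then~\eqref{gain} shows that $\eps n_\eps(L)\to0$ uniformly in $L$, and we are done.

If $\beta<1$, then~\eqref{gain} shows that $\eps^\beta n_\eps(L)$ is uniformly bounded; in particular, $E\cap L$ has zero length. To get the convergence to $0$ we use the classical argument of~\cite{bt}. Let $l_1,l_2,\dots$ be the lengths of the bounded components of $L\setminus E$. Applying~\eqref{line} to the endpoints of finitely many of them, we see that $\sum_kl_k^\beta<+\infty$. The $\eps/2$-neighborhood of $E\cap L$ in $L$ has length at least $\eps n_\eps(L)$ and at most $\eps+\sum_k\min\{l_k,\eps\}$. Hence
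\[
\eps^\beta n_\eps(L)\leq\eps^\beta+\sum_k\eps^{\beta-1}\min\{l_k,\eps\}\leq\eps^\beta+\sum_k\min\{l_k^\beta,\eps^\beta\}\,,
\]
and the right side tends to $0$ by dominated convergence.
\end{proof}

\section{Lipschitz continuity and semiconvexity of the total cost}\label{secreg}

This section contains the proof of Theorem~\ref{B}, so $\mu$ and $\nu$ have compact support and $t_0>T$ is fixed. Take a $t_0$-grid of diameter $r(t_0-T)/2$, let $N$ be as in Lemma~\ref{chain}, and set
\[
M=Nt_0\|h\|+1\,.
\]
This number is bounded in terms of $h$, $T$, $t_0$ and the diameter of $\spt\mu$. Let $\mathcal G$ be the set of continuous functions $g:\R^d\to[0,M]$. For $g\in\mathcal G$ we consider the Hopf--Lax operator
\[
P_tg(x)=\min_{y\in\R^d}\big\{g(y)+tc_t(x,y)\big\}=\min_{v\in K}\big\{g(x+tv)+th(v)\big\}\,.
\]
The function $P_tg$ is continuous, takes values in $[0,M]$, and is non-increasing in $t$. The point of the next lemma is that one uniformly bounded class of functions serves for all the times $t\geq t_0$.

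\begin{lemma}\label{dual}
For every $t\geq t_0$,
\begin{equation}\label{dualformula}
W(t):=t\,\C(t)=\sup_{g\in\mathcal G}\Big\{\int P_tg\,d\mu-\int g\,d\nu\Big\}\,.
\end{equation}
\end{lemma}
\begin{proof}
The inequality $\geq$ follows by integrating $P_tg(x)-g(y)\leq tc_t(x,y)$ with respect to an optimal plan. For the other one, let $b=\min\{tc_t,M\}$, and let $\gamma$ be optimal for $b$. On $\{\ell\leq t_0\}$ we have $b\leq t_0c_{t_0}\leq t_0\|h\|$. Lemma~\ref{chain} with $n=1$ then gives $b\leq Nt_0\|h\|<M$, and so $b=tc_t$, $\gamma$-almost everywhere. Thus the minimal cost for $b$ equals $W(t)$.

Let $\varphi$ and $\psi$ be bounded and continuous, with $\varphi(x)+\psi(y)\leq b(x,y)$. Adding opposite constants, we may assume that $\sup\psi=0$, and then $\varphi\leq M$. The function $g=\min\{-\psi,M\}$ belongs to $\mathcal G$, and it satisfies $\varphi\leq P_tg$ and $\psi\leq-g$. Duality for the cost $b$ concludes the proof.
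\end{proof}

The next two lemmas control the first and the second differences of $P_tg$ in time. Neither depends on the modulus of continuity of $g$.

\begin{lemma}\label{tubes}
Let $\Omega$ be a ball, let $g\in\mathcal G$, and let $t_0\leq s<t$ with $\eps=t-s\leq1$. Then
\[
\sum_Q\ \max_{\overline Q}\,(P_sg-P_tg)\leq C\eps^{1-d}\,,
\]
where the sum is over the $\eps$-cubes which meet $\Omega$, and $C$ depends only on $h$, $t_0$, $M$ and the radius of $\Omega$. In particular, $\int_\Omega(P_sg-P_tg)\,dx\leq C(t-s)$.
\end{lemma}
\begin{proof}
For each cube $Q$, let $x_Q\in\overline Q$ be a maximum point, and let $y_Q=x_Q+tv_Q$ attain the minimum which defines $P_tg(x_Q)$. Fix an integer $q$ with $(q-2)/R\geq\max\{2,4/r\}$. We split the cubes into at most $C$ families, in each of which:
\begin{itemize}
\item there is one $w\in\mathcal W$ with $|v_Q-w|\leq r/4$ for all $Q$;
\item the points $x_Q$ lie in a set of diameter at most $t_0|w|$;
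\item the indices in $\mathbb Z^d$ of the cubes are congruent modulo $q$, so that the points $x_Q$ have mutual distances at least $(q-1)\eps$.
\end{itemize}
We split each family further into at most $C\eps^{1-d}$ subfamilies, in each of which the projections of the points $x_Q$ on $w^\perp$ form a set of diameter at most $\eps$. It is enough to bound the sum over one subfamily by a constant.

Label its points $x_1,\dots,x_n$ by increasing value of $x\cdot w$, with corresponding minimizers $y_1,\dots,y_n$. Write $x_{k+1}-x_k=\tau_kw+e_k$ with $e_k\perp w$. Then $|e_k|\leq\eps$, $\sum\tau_k\leq t_0$ and $\tau_k\geq(q-2)\eps/R$. Hence $|e_k|\leq r\tau_k/4$ and $s\geq t-\tau_k/2$, so~\eqref{geo1} gives
\[
P_sg(x_{k+1})\leq g(y_k)+sc_s(x_{k+1},y_k)\leq P_tg(x_k)+\frac{\tau_k}2\,\|h\|\,.
\]
Therefore
\[\begin{split}
\sum_{k=1}^n\big(P_sg(x_k)-P_tg(x_k)\big)&=P_sg(x_1)-P_tg(x_n)+\sum_{k=1}^{n-1}\big(P_sg(x_{k+1})-P_tg(x_k)\big)\\
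&\leq M+\frac{t_0}2\,\|h\|\,,
\end{split}\]
as required.
\end{proof}

The proof of the following lemma adapts the homothety argument for parallel sets~\cite{kne,sta} to the epigraph of $P_tg$.

\begin{lemma}\label{kneser}
Let $g\in\mathcal G$, $0<s<t$ and $\lambda>1$. Let $\rho\in C_c(\R^d)$ be non-negative, and let $\rho^*(x)$ be the maximum of $\rho$ on $B(x,(\lambda-1)tR)$. Then
\begin{equation}\label{kneserineq}
\int\rho\,(P_{\lambda s}g-P_{\lambda t}g)\,dx\leq\lambda^{d+1}\int\rho^*\,(P_sg-P_tg)\,dx\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $\{y_i\}_{i\geq1}$ be dense in $\R^d$, and let $u^n_\tau(x)=\min_{i\leq n}\{g(y_i)+\tau c_\tau(x,y_i)\}$. Since $g$ and $h|_K$ are continuous and $K$ is the closure of its interior, $u^n_\tau\to P_\tau g$ pointwise as $n\to\infty$. For large $n$, each point of $\spt\rho^*$ is within distance $rs$ of one of $y_1,\dots,y_n$, so that $0\leq u^n_\tau\leq M+s\|h\|$ there for all $\tau\geq s$. By dominated convergence, it suffices to prove~\eqref{kneserineq} with $u_\tau=u^n_\tau$ in place of $P_\tau g$, for such an $n$.

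The set $\widehat K=\{(v,\zeta)\in\R^d\times\R:\zeta\geq h(-v)\}$ is closed, convex, and contains the origin. Its gauge $\kappa(p)=\inf\{\tau>0:p\in\tau\widehat K\}\in[0,+\infty]$ is positively homogeneous and subadditive. Put $p_i=(y_i,g(y_i))$ and $\theta(p)=\min_{i\leq n}\kappa(p-p_i)$, and let $i(p)$ be the smallest index attaining this minimum. For $p=(x,\zeta)$ and $\tau>0$, we have $\theta(p)\leq\tau$ if and only if $\zeta\geq u_\tau(x)$. Thus
\begin{equation}\label{shell}
S(a,b):=\{p:\ a<\theta(p)\leq b\}=\{(x,\zeta):\ u_b(x)\leq\zeta<u_a(x)\}\qquad\text{for }0<a<b\,.
\end{equation}
For $p\in S(\lambda s,\lambda t)$ and $i=i(p)$, define $\Phi(p)=p_i+(p-p_i)/\lambda$. For every $j\leq n$,
\[
\kappa\big(\Phi(p)-p_j\big)\geq\kappa(p-p_j)-\Big(1-\frac1\lambda\Big)\theta(p)\geq\frac{\theta(p)}\lambda=\kappa\big(\Phi(p)-p_i\big)\,,
\]
and the second inequality is strict for $j<i$. So $i(\Phi(p))=i(p)$ and $\theta(\Phi(p))=\theta(p)/\lambda$. It follows that $\Phi$ is injective and takes values in $S(s,t)$. On each of the Borel sets where $i(p)$ is constant, it is a homothety of $\R^{d+1}$ of ratio $1/\lambda$. Moreover $|x-y_{i(p)}|\leq\lambda tR$, so $\Phi$ moves the component $x$ by at most $(\lambda-1)tR$. Changing variables,
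\[
\int_{S(\lambda s,\lambda t)}\rho(x)\,dx\,d\zeta\leq\lambda^{d+1}\int_{S(s,t)}\rho^*(x)\,dx\,d\zeta\,,
\]
which is the desired inequality by~\eqref{shell}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
We prove the three claims in order.

\step{I}{The modulus of continuity.}
Let $\eps=t-s$ and $n=\lceil\eps^{1-d}\rceil$, and let $g\in\mathcal G$. The $n$ heaviest $\eps$-cubes have total $\mu$-measure $\omega_\mu(\eps)$, and every other one has measure at most $\omega_\mu(\eps)/n$. On the former we use $P_sg-P_tg\leq M$, and on the latter we use Lemma~\ref{tubes}, with a ball containing $\spt\mu$. This gives
\[
\int(P_sg-P_tg)\,d\mu\leq M\omega_\mu(\eps)+C\eps^{1-d}\,\frac{\omega_\mu(\eps)}n\leq C\omega_\mu(\eps)\,.
\]
By~\eqref{dualformula}, $W(s)-W(t)\leq C\omega_\mu(\eps)$. Since $\spt\mu$ meets at most $C\eps^{-d}$ cubes, we also have $\eps\leq C\omega_\mu(\eps)$. Hence
\[
\C(s)-\C(t)=\frac{W(s)-W(t)+\eps\,\C(t)}s\leq C\omega_\mu(\eps)\,,
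\]
which is~\eqref{modulus}. If $\mu$ has a density $\rho\in L^p$ with $1<p\leq\infty$, then $\omega_\mu(\eps)\leq\|\rho\|_{L^p}(2\eps)^{1-1/p}$. If $\mu(B(x,\varrho))\leq\Lambda\varrho^{d-1+\beta}$ for all balls, then $\omega_\mu(\eps)\leq C\Lambda\eps^\beta$. This proves~(i), as well as the Lipschitz continuity in~(ii).

\step{II}{The integrability of the slope.}
Let $\gamma$ be optimal at time $t\geq t_0$, and let $t'=t/(1-\eta)$ with $\eta>0$ small. Writing $v=(y-x)/t$, we have by Step~I
\[
\iint\Delta_v(\eta)\,d\gamma=\C(t)-\C_{t'}(\gamma)\leq\C(t)-\C(t')\leq C\|\rho\|_{L^\infty}\frac{t\eta}{1-\eta}\,.
\]
Dividing by $\eta$ and letting $\eta\searrow0$, we get~\eqref{slope} by monotone convergence.

\step{III}{The semiconvexity.}
In this step the constants may also depend on the Lipschitz density $\rho$. Let $\lambda>1$ and $s$ satisfy $t_0\leq s<\lambda^2s\leq t_0+1$, and apply Lemma~\ref{kneser} with $t=\lambda s$. Let $\Omega$ be a ball containing the $(t_0+1)R$-neighborhood of $\spt\rho$. Then $\lambda^{d+1}\rho^*\leq\rho+C(\lambda-1)\chi_\Omega$. Together with Lemma~\ref{tubes}, this yields
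\[
\int(P_{\lambda s}g-P_{\lambda^2s}g)\,d\mu\leq\int(P_sg-P_{\lambda s}g)\,d\mu+C(\lambda-1)^2
\]
for every $g\in\mathcal G$. By~\eqref{dualformula} we deduce that
\[
2\Big(\int P_{\lambda s}g\,d\mu-\int g\,d\nu\Big)\leq W(s)+W(\lambda^2s)+C(\log\lambda)^2\,.
\]
The supremum of the left side over $g$ is $2W(\lambda s)$. Hence, with $V(u)=W(e^u)$, the function $V(u)+Cu^2$ is midpoint convex on $[\log t_0,\log(t_0+1)]$. It is Lipschitz by Step~I, so it is convex. Since $\C(t)=V(\log t)/t$, on $(t_0,t_0+1)$ we have, in the sense of distributions,
\[
\C''(t)=t^{-3}\,(V''-3V'+2V)(\log t)\geq-C\,.
\]
As $t_0>T$ is arbitrary, (iii) follows.
\end{proof}

\section{Sharpness of the results}\label{secex}

In this section $d\geq2$ and $h$ is the relativistic heat cost~\eqref{brencost}. We first note that the restriction $t_0>T$ in Theorem~\ref{B} is needed. If $\nu$ is the translate of $\mu$ by ${\rm e}_1$, then Jensen's inequality gives $T=1$ and $\C(t)=1-\sqrt{1-t^{-2}}$, which is not Lipschitz at $T$, however smooth $\mu$ is.

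The other examples share one configuration. Choose $z\in\R^d$ with $|z|=|z-{\rm e}_1|=24/25$, so that $h(z)=h({\rm e}_1-z)=18/25$. For a small $\eta>0$, let $X$, $Y$ and $Z$ be the balls of radius $\eta$ centered at $0$, ${\rm e}_1$ and $z$. We write $o(1)$ for quantities which tend to $0$ with $\eta$, uniformly in all the other variables. For $|t-1|\leq\eta$,
\begin{equation}\label{table}
c_t=\begin{cases}1+o(1)&\text{on }(X\times Y)\cap\{\ell\leq t\}\,,\\ 18/25+o(1)&\text{on }(X\times Z)\cup(Z\times Y)\,,\\ o(1)&\text{on }Z\times Z\,.\end{cases}
\end{equation}
We take $\mu=\mu_X+\mu_Z$ and $\nu=\nu_Y+\nu_Z$, each term being concentrated on the ball in its subscript. The measures $\mu_X$ and $\mu_Z$ have mass $1/2$, and $\nu_Y$ has mass $m\leq1/2$. Unless otherwise stated, $m=1/2$ and $\mu_Z$ is uniform on $Z$. There is always a plan which avoids $X\times Y$, so $T\leq24/25+2\eta<1-\eta$.

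\begin{example}[Every charged set of the form~\eqref{level} can produce a jump]\label{exjump}
Let $\mu_0$ be a finite measure which charges $S=\{x:\operatorname{dist}(x,B)=1\}$ for some closed set $B$. Let $\gamma_0$ be the image of $\mu_0|_S$ under $x\mapsto(x,y(x))$, where $y(x)$ is a Borel selection of a nearest point in $B$. After a rigid motion, $(0,{\rm e}_1)\in\spt\gamma_0$. Let $\mu_X$ and $\nu_Y$ be the marginals of $\gamma_0|_{X\times Y}$, normalized to mass $1/2$, and let $\nu_Z=\mu_Z$. Then $\mu\ll\mu_0+\Leb$ and $\C(1)\leq1/2$. For $s<1$ no plan in $\Pi_s$ charges $X\times Y$, so $\C(1^-)=18/25+o(1)$. Thus $\C$ jumps at the supercritical time $1$.
\end{example}

\begin{example}[The dimension $d-1/2$]
Let $0<\beta<1/2$, and let $D\subseteq[0,\eta/2]$ be the self-similar Cantor set with two pieces of ratio $2^{-1/\beta}$. Let $\mu_X$ be a multiple of the product of the natural measure on $D$ with the Lebesgue measure on the centered ball of radius $\eta/2$ in $\R^{d-1}$. Then $\mu(B(x,\varrho))\leq C\varrho^{d-1+\beta}$, so $\mu\ll\Hau^{d-1+\beta}$. Let $\nu_Y$ be the translate of $\mu_X$ by ${\rm e}_1$, and let $\nu_Z=\mu_Z$. We claim that the plan $\gamma$ which translates $\mu_X$ and leaves $\mu_Z$ at rest is optimal at time $1$.

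For $a\in D$, let $u(a)$ be the sum of $\sqrt{2|I|}$ over the gaps $I$ of $D$ contained in $[0,a]$. Since $\beta<1/2$,
\[
0\leq u\leq\sum_{n\geq0}2^n\sqrt{\eta\,2^{-n/\beta}}=o(1)\,.
\]
Since $D$ has zero length, $u(b)-u(a)\geq\sqrt{2(b-a)}$ for $a\leq b$ in $D$. Define $\varphi(x)=1/2-u(x\cdot{\rm e}_1)$ on $\spt\mu_X$, $\psi(y)=1/2+u(y\cdot{\rm e}_1-1)$ on $\spt\nu_Y$, and $\varphi=\psi=0$ on $Z$. Take $x\in\spt\mu_X$ and $y\in\spt\nu_Y$ with $|y-x|\leq1$, and put $b=x\cdot{\rm e}_1$ and $a=y\cdot{\rm e}_1-1$. Then $a\leq b$ and $1-|y-x|\leq b-a$, so
\[
c_1(x,y)\geq1-\sqrt{2(b-a)}\geq\varphi(x)+\psi(y)\,.
\]
By~\eqref{table}, the inequality $c_1(x,y)\geq\varphi(x)+\psi(y)$ holds on the rest of $\spt\mu\times\spt\nu$ too. It is an equality $\gamma$-almost everywhere, which proves the claim. So half of the mass travels at the speed of light at a supercritical time. Together with Theorem~\ref{A}(ii), this shows that the condition $\mu\ll\Hau^\alpha$ excludes this phenomenon exactly when $\alpha\geq d-1/2$.
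\end{example}

In the last two examples $\nu=m\delta_{{\rm e}_1}+(1-m)\delta_z$, and we set $f(t)=\mu_X(B({\rm e}_1,t))$. By~\eqref{table}, if some mass goes from $X\cap B({\rm e}_1,t)$ to $z$ and an equal mass goes from $Z$ to ${\rm e}_1$, then exchanging the destinations lowers the cost at time $t$ by $11/25+o(1)\geq2/5$ times that mass. It follows that
\begin{equation}\label{drop}
\C(s)-\C(t)\geq\frac25\big(f(t)-f(s)\big)\qquad\text{if }1-\eta\leq s<t\leq1+\eta\text{ and }f(t)\leq m\,.
\end{equation}
Indeed, an optimal plan at time $s$ sends to $z$ all the mass of $\mu_X$ in $B({\rm e}_1,t)\setminus B({\rm e}_1,s)$, and it sends a mass at least $m-f(s)\geq f(t)-f(s)$ from $Z$ to ${\rm e}_1$.

\begin{example}[The H\"older exponents, and the compactness of the supports]
For $0<\beta\leq1$, let $\mu_X$ have density proportional to $(1-|x-{\rm e}_1|)^{\beta-1}$ on $X\cap B({\rm e}_1,1)$, and zero elsewhere. Then $\mu(B(x,\varrho))\leq C\varrho^{d-1+\beta}$, and the density of $\mu$ is in $L^p$ whenever $1-1/p<\beta$. By~\eqref{drop}, $\C(1-\eps)-\C(1)\geq c\,\eps^\beta$ for small $\eps$. So neither exponent in Theorem~\ref{B}(i) can be raised.

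Next, for all large $n$ let $\eps_n=1/(n\log^2n)$, and take a copy of the configuration in which $\mu_X$ is uniform on $X\cap\{1-\eps_n<|x-{\rm e}_1|\leq1\}$. Place the copies far apart, and give them masses proportional to $\eps_n$, with sum $1$. The resulting measure $\mu$ has a bounded density, and still $T<1-\eta$. The copies do not interact at times $t\leq1$, so~\eqref{drop} gives, for small $\eps$,
\[
\C(1-\eps)-\C(1)\geq c\sum_{n\geq1/\eps}\eps_n\geq\frac c{|\log\eps|}\,.
\]
Here $\C$ is continuous by Theorem~\ref{A}, but it is not H\"older continuous at $1$ with any exponent.
\end{example}

\begin{example}[A corner with a smooth density]
Fix a smooth function $\rho_0\geq0$ supported in the unit ball, with $\rho_0(0)>0$ and integral $1/2$. Let $\mu_X$ have density $\eta^{-d}\rho_0(x/\eta)$, let $\mu_Z$ be its translate by $z$, and take $m=f(1)$. The function $f$ is smooth, with $f'\leq C/\eta$ and $f'(1)\geq c/\eta$ for constants independent of $\eta$. The one-sided derivatives of $\C$ at $1$ exist by Theorem~\ref{B}(iii), and~\eqref{drop} gives
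\[
-\C'_-(1)\geq\frac25\,f'(1)\,.
\]
For $1\leq t\leq1+\eta$, let $\gamma_t$ be optimal, and let $\alpha_t$ be the part of $\mu$ which it sends to ${\rm e}_1$. Since $f(t)\geq m$, the exchange described above shows that $\alpha_t(Z)=0$. Thus $\alpha_t\leq\mu_X|_{B({\rm e}_1,t)}$, with equality for $t=1$. The positive and negative parts of $\alpha_t-\alpha_1$ therefore have the same mass, which is at most $f(t)-f(1)$. On $X\cap B({\rm e}_1,t)$ the function $c_t(\cdot,{\rm e}_1)-c_t(\cdot,z)$ has oscillation $o(1)$, so
\[
\C_t(\gamma_1)-\C(t)\leq o(1)\big(f(t)-f(1)\big)\,.
\]
On the other hand, $\Delta_v(1-1/t)\leq(t-1)\sigma(v)$ and $\sigma(v)\leq(1-|v|)^{-1/2}$, so
\[
\C(1)-\C_t(\gamma_1)\leq(t-1)\Big(C+\int_{1-\eta}^1\frac{f'(s)}{\sqrt{1-s}}\,ds\Big)\leq C\eta^{-1/2}(t-1)\,.
\]
Adding the last two estimates, we get $-\C'_+(1)\leq o(1)f'(1)+C\eta^{-1/2}=o(1)f'(1)$. For small $\eta$, then, $\C$ is not differentiable at $1$. Hence semiconvexity cannot be improved to $C^1$ regularity in Theorem~\ref{B}(iii).
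\end{example}

\end{document}
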